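# Tight Gradient Complexity of Recursive Variance-Reduced Hamiltonian Monte Carlo at Fixed Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

The SRVR-HMC algorithm of Zou, Xu and Gu samples from a smooth dissipative finite sum of $n$ terms to 2-Wasserstein error $\epsilon$ with $\widetilde O((n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2})$ component gradients. Here $\mu_*$ is a convergence rate of underdamped Langevin dynamics for the target. We determine how far this bound can be improved when the algorithm starts at the origin with fixed friction, fixed mass and a constant step size. We construct a smooth target whose dimension and dissipativeness constants are polylogarithmic in $1/\mu_*$. On it, for all $\epsilon\in[\mu_*^{1/4},1]$, every choice of step size, batch sizes and epoch length needs $\widetilde\Omega(\epsilon^{-2}\mu_*^{-3/2})$ iterations. Conversely, we prove that one component gradient per iteration gives complexity $\widetilde O(\epsilon^{-2}\mu_*^{-3/2})$, up to factors polynomial in the dimension and regularity constants. Thus the dependence on $n$ can be removed, while neither of the other two exponents can be lowered.

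## 1 Introduction

Many Markov chain Monte Carlo methods for a density $\pi\propto e^{-f}$ on $\mathbb R^d$ discretize the underdamped Langevin dynamics
$$
dV_t=-\gamma V_t\,dt-u\nabla f(X_t)\,dt+\sqrt{2\gamma u}\,dW_t,\qquad dX_t=V_t\,dt. \tag{1.1}
$$
Here $\gamma$ is the friction, $u$ is the inverse mass and $W$ is a Brownian motion. The stationary law of $Z_t=(X_t,V_t)$ is $\Pi=\pi\otimes\mathcal N(0,uI)$. In learning problems $f=n^{-1}\sum_{i=1}^nf_i$, and the cost of a sampler is its gradient complexity, the number of evaluations of the $\nabla f_i$.

Zou, Xu and Gu [28] combined the integrator of [9] with the recursive gradient estimator of [21, 12]. For smooth dissipative targets, they proved that $K$ steps of size $\eta$ of the resulting algorithm, SRVR-HMC, give
$$
\mathcal W_2(\mathbb P(x_K),\pi)\le\Gamma_1\Big(\Big(1+\frac LB\Big)K\eta^3+\frac{K\eta}{\gamma^2B_0}\mathbb 1(B_0<n)\Big)^{1/4}+\Gamma_0e^{-\mu_*K\eta}, \tag{1.2}
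$$
where $B_0,B$ are batch sizes and $L$ is the epoch length. The factor $\Gamma_1$ is polynomial in the problem parameters, whereas $1/\mu_*$ can be exponentially large.

The bound (1.2) looks wasteful in two places. Its proof compares whole trajectories, although only the last iterate is used, so the bound grows with $K$. It also takes a fourth root to pass from relative entropy to $\mathcal W_2$, which gives order $\eta^{1/2}$ for a first-order integrator. One might therefore expect about $\epsilon^{-1}\mu_*^{-1}$ iterations to suffice.

In this paper, we show that both losses really occur, and on the same target. The terms of (1.2) that can be removed are those caused by subsampling.

### 1.1 Our contributions

Our results concern the algorithm started at the origin, with arbitrary fixed $\gamma,u$ and a constant step size.

- We construct a target with polylogarithmic parameters on which accuracy $\epsilon\in[\mu_*^{1/4},1]$ forces both $\eta=\widetilde O(\epsilon^2\mu_*^{1/2})$ and $K\eta=\widetilde\Omega(\mu_*^{-1})$. In particular, the term $(K\eta^3)^{1/4}$ in (1.2) is attained up to logarithms. The bound holds with exact gradients, so variance reduction cannot avoid it.
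- Under the smoothness and dissipativeness assumptions of [28], we prove that a single component gradient per iteration already gives discretization error $\widetilde O((K\eta^3)^{1/4})$. No third derivatives are needed.
- Together, these results give the gradient complexity of optimally tuned SRVR-HMC in the above regime, for every $n$. They also cover its special cases UL-MCMC and SG-UL-MCMC.

### 1.2 Additional related work

Nonconvex guarantees for stochastic gradient HMC include [13] and the time-uniform bounds of [1]. With exact gradients and log-Sobolev condition number $\kappa$, Zhang et al. [26] proved an $\widetilde O(\kappa^{3/2}d^{1/2}/\epsilon)$ iteration bound in total variation. The fact that centered gradient noise acts only at second order was used for overdamped dynamics in [10, 20], and for a kinetic sampler with strongly convex potential in [22]. Our upper bound combines this idea with coupling by change of measure, as in [14].

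On the side of lower bounds, Hu et al. [15] treat the approximation of a trajectory, which does not constrain sampling. Bou-Rabee [3] rules out acceleration for fixed-parameter kinetic integrators on strongly convex potentials. Zhou and Suzuki [27] prove an $\Omega(\kappa)$ query bound for all samplers under a log-Sobolev inequality. Closest to our construction, Chen et al. [7] couple oscillatory coordinates to a weakly confined one. They obtain a lower bound linear in $\kappa$ for Heun's method on strongly convex potentials. None of these results gives a sampling lower bound with a power of the relaxation time larger than one.

We use several classical ideas. A periodic temperature profile can drive a current through a periodic potential [5, 17]. Discretization bias can be expanded through a Poisson equation [25, 19], and kinetic equations can be expanded in Hermite polynomials [24]. Our long valley is an angle-doubling relative of Nesterov's Chebyshev–Rosenbrock function [16].

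**Table 1:** Gradient complexity for $\epsilon$-error in $\mathcal W_2$. The last two rows are worst-case results for $\mu_*^{1/4}\le\epsilon\le1$ and instances with polylogarithmic parameters.

| Method | Gradient complexity | |
|---|---|---|
| UL-MCMC | $\widetilde O(n\epsilon^{-2}\mu_*^{-3/2})$ | [28] |
| SG-UL-MCMC | $\widetilde O(\epsilon^{-6}\mu_*^{-5/2})$ | [28] |
| SRVR-HMC | $\widetilde O((n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2})$ | [28] |
| **UL-MCMC** | $\widetilde\Theta(n\epsilon^{-2}\mu_*^{-3/2})$ | ▷ Corollary 3.10 |
| **SRVR-HMC, SG-UL-MCMC** | $\widetilde\Theta(\epsilon^{-2}\mu_*^{-3/2})$ | ▷ Corollaries 3.8, 3.10 |

**Notation.** We write $\mathbb P(x)$ for the law of $x$, and $|\cdot|$ for Euclidean and operator norms. TV and KL denote total variation and relative entropy. Positive constants $c,C$ depend only on $\gamma,u$ and may change between occurrences. A hypothesis such as $\eta\le A^{-C}$ is understood with $C$ sufficiently large. As in [28], tilde notation hides logarithms and polynomial factors in the dimension and regularity constants. It hides no dependence on $n$.

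## 2 The algorithm and the hard instance

### 2.1 The algorithm

Given a gradient estimate $g_k$, the algorithm solves
$$
d\widetilde V_t=-\gamma\widetilde V_t\,dt-ug_k\,dt+\sqrt{2\gamma u}\,dW_t,\qquad d\widetilde X_t=\widetilde V_t\,dt \tag{2.1}
$$
exactly on $[k\eta,(k+1)\eta]$. Its iterates are $z_k=(x_k,v_k)=\widetilde Z_{k\eta}$, with $z_0=0$. This is the process analyzed in [28, (B.7)]. The closed form in [28, (2.2)] has the opposite sign on the gradient term of the position update, which we read as a misprint.

When $L$ divides $k$, SRVR-HMC lets $g_k$ be the average of $B_0$ uniformly sampled component gradients. Otherwise it draws a batch $\mathcal B_k$ of size $B$ and sets
$$
g_k=g_{k-1}+B^{-1}\textstyle\sum_{i\in\mathcal B_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).
$$
The case $L=1$ is SG-UL-MCMC, and $L=1$, $B_0=n$ is UL-MCMC. If all $f_i$ equal $f$, then $g_k=\nabla f(x_k)$ for every tuning.

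### 2.2 The hard instance

The heuristic is as follows. Freezing the gradient changes the friction to about $\gamma I-\frac{u\eta}2\nabla^2f$ and leaves the noise unchanged. In an asymmetric periodic potential, this creates a drift of order $\eta$. Along a valley of length $\ell$, the drift displaces a mass of order $\eta\ell$, and the relaxation time is $\ell^2$. If the two halves of the valley are well separated, the Wasserstein error is $(\eta\ell)^{1/2}$. To keep $\Gamma_1$ small, we coil the valley into a ball of radius polylogarithmic in $\ell$.

Fix the following smooth functions.

- A radial cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2$. It equals $1$ on the unit ball and $0$ outside the ball of radius $2$.
- An odd function $\varsigma:\mathbb R\to[-1,1]$ equal to the sign function outside $[-1/2,1/2]$.
- A function $\varrho$, compactly supported in $(0,\infty)$, with $0\le\varrho(r)\le r\wedge2$, $|\varrho'|\le2$, and $\varrho(r)=r$ on $[3/4,5/4]$.

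The map $F(\zeta)=\varrho(|\zeta|)\zeta^2/|\zeta|^2$ on $\mathbb C=\mathbb R^2$ doubles angles. Its derivative has singular values $|\varrho'|$ and $2\varrho/r$, so $F$ is 2-Lipschitz.

Let $\lambda$ be a small constant and $C_1\ge2$ a large constant, both chosen in the proofs. For a large integer $N$ and an integer $j$ with $N^4\le2^j\le2^N$, put
$$
\sigma=N^{-2},\qquad R=N^{C_1},\qquad \ell_j=R\sigma2^j .
$$
Write $x=R(\zeta_1,\dots,\zeta_j,\omega)\in\mathbb C^j\times\mathbb R$, set $\zeta_0=1$, and define
$$
\xi_i=\sigma^{-1}\big(\zeta_i-\chi(\zeta_i/N^2)F(\zeta_{i-1})\big),\qquad \xi=(\xi_1,\dots,\xi_j).
$$
On $\mathcal G=\{|\xi|<3N\}$ we have $|\zeta_i|\le3$, so $\zeta_i=F(\zeta_{i-1})+\sigma\xi_i$. Induction then gives $\big||\zeta_i|-1\big|\le\sigma\sum_{l\le i}|\xi_l|\le3N^{-1/2}$. Hence
$$
\theta=\textstyle\sum_{i=1}^j2^{j-i}\operatorname{Arg}(\zeta_i/\zeta_{i-1}^2)
$$
is a smooth real branch of $\arg\zeta_j$ on $\mathcal G$. The position along the valley is $s=R\theta$. Finally, let
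$$
\chi_*=\chi(\xi/N),\qquad \xi'=\sigma^{-1}\big(\omega-\chi(\omega/N^2)\chi_*\varsigma(\theta)\big),\qquad p(s)=\sin\lambda s+\sin2\lambda s,
$$
and define the *ratchet block*
$$
f^{(j)}(x)=\tfrac12\big(|\xi|^2+\xi'^2\big)+\chi_*\,p(s). \tag{2.2}
$$
Products with $\chi_*$ are extended by zero outside $\mathcal G$. The coordinate $\omega$ separates the two halves of the valley. The hard instance is a sum, over separate variables, of such blocks and of elementary one-dimensional blocks.

## 3 Main theory

We use the two assumptions of [28], and state explicitly the property of $\mu_*$ on which (1.2) rests.

**Assumption 3.1** (Smoothness). Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2** (Dissipativeness). For some $m,b>0$ and all $x$, $\langle\nabla f(x),x\rangle\ge m|x|^2-b$.

**Assumption 3.3** (Convergence rate). For some $\mu_*\in(0,1]$, the dynamics (1.1) started at the origin satisfies $\mathcal W_2(\mathbb P(Z_t),\Pi)\le\Gamma_0e^{-\mu_*t}$ for all $t\ge0$.

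The first two assumptions imply the third with an explicit worst-case rate [11]. The proof of (1.2) works for any valid rate, and [28, Remark 3.4] uses target-specific ones. Throughout, $\mu_*$ denotes such a target-specific rate.

An instance has *size at most* $A\ge2$ if $d$, $M$, $1/m$, $b$ and $\max_i|\nabla f_i(0)|$ are all at most $A$. In that case $\Gamma_1\le A^C$.

### 3.1 Lower bound for SRVR-HMC

**Theorem 3.4.** Fix $\gamma,u>0$. Let $\mu_*$ be sufficiently small and $N=\lceil\log_2(1/\mu_*)\rceil$. There is a $C^\infty$ function $f$ such that, for every $n$, the instance $f_1=\dots=f_n=f$ has the following properties.

1. It satisfies Assumptions 3.1–3.3 with $M=1$, rate $\mu_*$, $\Gamma_0\le N^C$ and size at most $N^C$.
2. For every $\epsilon\in[\mu_*^{1/4},1]$ and all $\eta,K,B_0,B,L$, if $\mathcal W_2(\mathbb P(x_K),\pi)\le\epsilon$, then
$$
\eta\le N^C\epsilon^2\mu_*^{1/2}\qquad\text{and}\qquad K\eta\ge N^{-C}\mu_*^{-1}.
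$$

In particular, $K\ge N^{-2C}\epsilon^{-2}\mu_*^{-3/2}$.

The same target works for all tunings and all accuracies in the stated range. Since its size is polylogarithmic, the constant $\Gamma_1$ hides no power of $\mu_*$.

**Remark 3.5.** For $2N^C\mu_*\le\eta\le\mu_*^{1/2}$, apply Theorem 3.4 with $\epsilon^2=\eta/(2N^C\mu_*^{1/2})$. For every $K$, this gives
$$
\mathcal W_2(\mathbb P(x_K),\pi)\ge(2N^C)^{-1/2}(\eta^2/\mu_*)^{1/4}.
$$
At $K=\lceil N/(\mu_*\eta)\rceil$, the last term of (1.2) is negligible, and the right side above is $(K\eta^3)^{1/4}$ up to logarithms.

**Remark 3.6.** Theorem 3.4 concerns the integrator (2.1) and is not an oracle lower bound. For example, the proximal sampler has complexity linear in the Poincaré constant [8]. The theorem also does not cover friction that varies with $\mu_*$, or step size schedules.

### 3.2 A matching upper bound

**Theorem 3.7.** Suppose Assumptions 3.1–3.3 hold for an instance of size at most $A$. Set $L=B_0=1$. If $\eta\le A^{-C}$ and $K\eta\ge1$, then
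$$
\mathcal W_2(\mathbb P(x_K),\pi)\le A^C\log^2(1/\eta)\,(K\eta^3)^{1/4}+\Gamma_0e^{-\mu_*K\eta}.
$$

Compared with (1.2), the term $K\eta/B_0$ has disappeared. Choosing $\eta$ and $K$ gives the following corollary.

**Corollary 3.8.** Under the assumptions of Theorem 3.7, for every $\epsilon\in(0,1]$, SRVR-HMC can be tuned to reach error $\epsilon$ with $\widetilde O(\epsilon^{-2}\mu_*^{-3/2})$ component gradients. Over instances with size and $\Gamma_0$ at most $\log^C(1/\mu_*)$, for small $\mu_*$ and $\epsilon\in[\mu_*^{1/4},1]$, its optimally tuned worst-case gradient complexity is $\widetilde\Theta(\epsilon^{-2}\mu_*^{-3/2})$ for every $n$.

**Remark 3.9.** If $B\le B_0$, each iteration costs at least $B$ gradients. The tuning in [28, Corollary 3.5] has $B_0\approx\epsilon^{-4}\mu_*^{-1}\wedge n$ and permits $B\approx B_0^{1/2}$. For that choice, Theorem 3.4 matches both branches of their complexity bound. We do not optimize the power of $A$, so our results leave room for variance reduction to improve that factor.

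### 3.3 Implication for UL-MCMC and SG-UL-MCMC

**Corollary 3.10.** In the worst-case setting of Corollary 3.8, optimally tuned SG-UL-MCMC has gradient complexity $\widetilde\Theta(\epsilon^{-2}\mu_*^{-3/2})$, and UL-MCMC has gradient complexity $\widetilde\Theta(n\epsilon^{-2}\mu_*^{-3/2})$.

Thus the bound of [28] for UL-MCMC is sharp, and their bound for SG-UL-MCMC improves by a factor $\epsilon^{-4}\mu_*^{-1}$.

## 4 Conclusions

At fixed friction and mass, and for $\mu_*^{1/4}\le\epsilon\le1$, we determined the dependence of the gradient complexity of SRVR-HMC on $n$, $\epsilon$ and $\mu_*$. The limiting factor is a systematic drift created by the integrator, which slow mixing amplifies. We leave open the sharp rates for smaller $\epsilon$, for tuned friction and for higher-order integrators.

## A Proof of main theory

Rescaling time and velocity by $\sqrt u$ reduces (1.1) and (2.1) to $u=1$. This changes the parameters only by constant factors, so we assume $u=1$. We always take $N$ sufficiently large.

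Let $P_t$ be the kernel of (1.1), and $Q$ the kernel of one step with the exact gradient. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Pi)$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $\underline t=\eta\lfloor t/\eta\rfloor$.

We use the entropy form of Girsanov's theorem [18, Proposition 1]. Adding an adapted drift $a_t$ to the velocity equation of (1.1), or of (2.1) with given indices, gives laws at time $T$ that satisfy
$$
\mathrm{KL}(\text{perturbed}\,\|\,\text{unperturbed})\le\frac1{4\gamma}\,\mathbb E\int_0^T|a_t|^2dt. \tag{A.1}
$$

### A.1 Proof of Theorem 3.4

Call $f$ *$A$-regular* if $f=\frac h2|x|^2+\phi$, where $\phi$ is smooth, its derivatives of every positive order are bounded, and
$$
d\le A,\quad 1/A\le h\le1,\quad|\nabla\phi|\le A,\quad|\nabla^2f|\le1,\quad|\nabla^3f|\le A .
$$
Such an $f$ is dissipative with $m=h/2$ and $b=A^2/(2h)$, so it has size at most $A^C$. We say that $f$ has Poincaré constant at most $\tau$ if $\operatorname{Var}_\pi\psi\le\tau\,\mathbb E_\pi|\nabla\psi|^2$ for all smooth $\psi$.

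The proof rests on four lemmas, in which gradients are exact. We abbreviate $\mathrm{err}=\mathcal W_2(\mathbb P(x_K),\pi)$.

**Lemma A.1.** Let $f$ be $A$-regular with Poincaré constant at most $\tau$, where $\tau\ge1$. Then:

(a) $\mathrm{TV}(Q^K(z,\cdot),P_{K\eta}(z,\cdot))\le A^C(1+|z|)(K\eta^3)^{1/2}$ for $\eta\le A^{-C}$.

(b) $\mathrm{TV}(P_t(z,\cdot),\Pi)\le(1+|z|)e^{-A}$ for $t\ge A^C\tau$.

(c) Assumption 3.3 holds with $\Gamma_0=A^C$ and rate $1/(A^C\tau)$.

**Lemma A.2.** The block $f^{(j)}$ is $N^C$-regular with Poincaré constant at most $C\ell_j^2$. If $2^{-N}\le\eta\le N^{-C}/\ell_j$ and $K\eta\ge N^C\ell_j^2$, then $\mathrm{err}^2\ge c\eta\ell_j-N^C/\ell_j$.

**Lemma A.3.** For $T\in[1,2^N]$, there is an $N^C$-regular potential on $\mathbb R$, with Poincaré constant at most $N^CT$, such that $\mathrm{err}>1$ whenever $K\eta\le T$ and $K\eta^3\le N^{-C}$.

**Lemma A.4.** For $\eta_0\in(0,1/2]$, there is $h\in[\eta_0^C,1]$ such that, for all $\eta\ge\eta_0$ and all $K$, at least one of the potentials $x^2/2$ and $hx^2/2$ has $\mathrm{err}\ge\eta_0^C$.

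*Proof of Theorem 3.4.* By Lemmas A.1–A.3, we can choose $D=N^{C_2}\ge RN^2$ so that the following hold.

(i) The block $f^{(j)}$ has rate at least $1/(D\ell_j^2)$. If $2^{-N}\le\eta\le1/(D\ell_j)$ and $K\eta\ge D\ell_j^2$, then $\mathrm{err}^2\ge\eta\ell_j/D-D/\ell_j$.

(ii) The block of Lemma A.3 has rate at least $1/(DT)$. It has $\mathrm{err}>1$ if $K\eta\le T$ and $K\eta^3\le1/D$.

Set
$$
T=1/(D\mu_*),\qquad\bar\ell=1/(D\mu_*^{1/2}),\qquad\eta_0=D^{-6}.
$$
Take all ratchet blocks with $D\le\ell_j\le\bar\ell$, the block of Lemma A.3, and the two blocks of Lemma A.4. Let $f$ be the sum of $N^{C_3}$ copies of each, in separate variables, with $C_3$ large.

The target, the dynamics and the algorithm all factorize, and $\mathcal W_2^2$ adds over the blocks. There are at most $N^C$ blocks, each $N^C$-regular with rate at least $\mu_*$. This proves part 1.

Now suppose the total error is at most $\epsilon\le1$. Every block then has $\mathrm{err}^2\le N^{-C_3}$, so Lemma A.4 forces $\eta<\eta_0$. Let $\ell$ be the largest $\ell_j$ not exceeding $\bar\ell\wedge(D\eta)^{-1}$. This minimum is at least $D^5$, so $\ell$ exists and is at least half of it.

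If $K\eta\le D\ell^2$, then $K\eta\le T$ and $K\eta^3\le1/D$, which contradicts (ii). Hence $K\eta>D\ell^2$.

If $(D\eta)^{-1}\le\bar\ell$, then $\eta\ge\mu_*^{1/2}\ge2^{-N}$ and $\eta\ell\ge1/(2D)$. By (i), $\mathrm{err}^2\ge\frac12D^{-2}-2D^{-4}>N^{-C_3}$, again a contradiction. Therefore $\ell\ge\bar\ell/2$, and so $K\eta\ge1/(4D\mu_*)$.

Finally, either $\eta<2^{-N}\le\mu_*\le\epsilon^2\mu_*^{1/2}$, or (i) applies and gives
$$
\eta\le\frac D\ell\Big(\epsilon^2+\frac D\ell\Big)\le6D^4\epsilon^2\mu_*^{1/2}.\qquad\square
$$

### A.2 Proof of Theorem 3.7

Here $g_k=\nabla f_{I_k}(x_k)$ with independent uniform indices $I_k$. The next two lemmas hold for every instance of size at most $A$. The second says that the current state reveals very little about the current index.

**Lemma A.5.** Let $q\ge2$ and $\eta\le A^{-C}/q$. Started from $z$, the process (2.1) satisfies $\|\widetilde Z_t\|_q\le A^C(q+e^{-t/A^C}|z|)$ for all $t$. The same bound holds with exact gradients, and for the dynamics (1.1).

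**Lemma A.6.** Let $\eta\le A^{-C}$ and $t\in(k\eta,(k+1)\eta)$. Let $\rho_t^i$ be the law of $\widetilde Z_t$ given $I_k=i$. For all $i,i'$,
$$
\mathrm{KL}(\rho_t^i\,\|\,\rho_t^{i'})\le\beta_k:=A^C\Big(\eta^2+\frac{\eta}{k+1}\Big).
$$

*Proof of Theorem 3.7.* By the mimicking theorem [4, Corollary 3.7], an Itô process with integrable drift and constant diffusion matrix has the same one-time marginals as a weak solution of the equation whose drift is conditioned on the current state. Applying (A.1) to that solution gives
$$
\mathrm{KL}(\mathbb P(z_K)\|\mathbb P(Z_{K\eta}))\le\frac1{4\gamma}\int_0^{K\eta}\mathbb E|e_t|^2dt,\qquad e_t=\mathbb E\big[g_{\lfloor t/\eta\rfloor}-\nabla f(\widetilde X_t)\mid\widetilde Z_t\big].
$$
Fix $t$ in step $k$. By Lemma A.5, replacing $g_k$ by $\nabla f_{I_k}(\widetilde X_t)$ changes $e_t$ by at most $A^C\eta$ in $L^2$. After this replacement, the conditional mean has norm at most $A^C(1+|\widetilde X_t|)\delta_t$. Here $\delta_t\le1$ is the TV distance between the law of $I_k$ given $\widetilde Z_t$ and the uniform law.

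By Pinsker's inequality, $2\mathbb E\delta_t^2$ is at most the mutual information of $I_k$ and $\widetilde Z_t$. By convexity of KL and Lemma A.6, this is at most $\beta_k$. Take $q=\log(1/\eta)$. Hölder's inequality, Lemma A.5 and $\beta_k\ge\eta^2$ give
$$
\mathbb E\big[(1+|\widetilde X_t|)^2\delta_t^2\big]\le A^Cq^2\beta_k^{1-1/q}\le A^Cq^2\beta_k .
$$
Summing over $k$ and using $K\eta\ge1$, the relative entropy is at most
$$
A^Cq^2\big(K\eta^3+\eta^2(1+\log K)\big)\le A^Cq^3K\eta^3.
$$
So the TV distance is at most $\delta=A^C(q^3K\eta^3)^{1/2}$, and $\delta\ge\eta$. A maximal coupling and Hölder's inequality yield
$$
\mathcal W_2^2(\mathbb P(z_K),\mathbb P(Z_{K\eta}))\le A^Cq^2\delta^{1-1/q}\le A^Cq^2\delta.
$$
The triangle inequality and Assumption 3.3 complete the proof. $\square$

### A.3 Proof of Corollaries 3.8 and 3.10

In Theorem 3.7, take
$$
T=\mu_*^{-1}\log(e+2\Gamma_0/\epsilon),\qquad\eta=\epsilon^2T^{-1/2}\big(A\log(e+T/\epsilon)\big)^{-C},\qquad K=\lceil T/\eta\rceil.
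$$
The error is at most $\epsilon$, and the cost is $K=\widetilde O(\epsilon^{-2}\mu_*^{-3/2})$. This tuning is an instance of SG-UL-MCMC. Applying it to the one-term sum $f$ gives the same iteration count for UL-MCMC. The lower bounds follow from Theorem 3.4, because an iteration costs at least one gradient in general and $n$ gradients for UL-MCMC. $\square$

## B Proof of technical lemmas

We use the following consequence of [6, Theorem 1]. Suppose $f$ grows quadratically, $|\nabla^2f|\le1$, and the Poincaré constant is at most $\tau$ with $\tau\ge1$. Then
$$
\|P_t\psi-\Pi\psi\|\le Ce^{-ct/\tau}\|\psi\|,\qquad\psi\in L^2(\Pi). \tag{B.1}
$$

### B.1 Proof of Lemma A.2

The adjoint in $L^2(\Pi)$ of the generator of (1.1), and the source term created by freezing the gradient, are
$$
\mathcal L^*=-v\cdot\nabla_x+\nabla f\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v),\qquad w=v^\top\nabla^2f\,v-\Delta f .
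$$
Call $G(x,v)$ a *corrector* if it is a polynomial in $v$ with coefficients in $C_b^\infty$, and $\mathbb E_{v\sim\mathcal N(0,I)}[vG(x,v)]=0$ for every $x$.

We first state three supporting lemmas. Their constants do not depend on the small parameter $\lambda$. In the last two, $f=f^{(j)}$, $\ell=\ell_j$ and $\mathcal H=\{|\xi|\le N,|\xi'|\le N\}$.

**Lemma B.1.** Let $f$ be $A$-regular with Poincaré constant at most $\tau$, where $\tau\ge1$. Let $G$ be a corrector, and let $\psi\in C_b^\infty(\mathbb R^d)$ satisfy $|\psi|\le1$. If $\eta\ge e^{-A}$, $\delta:=\eta\sqrt\tau\le A^{-C}$ and $K\eta\ge A^C\tau$, then
$$
\Big|\mathbb E\psi(x_K)-\pi\psi-\frac\eta2\operatorname{Cov}_\Pi(G,\psi)\Big|\le C\delta\|\mathcal L^*G+w\|+\eta e^{-A}\|G\|+A^C\delta^{3/2}.
$$

**Lemma B.2.** The ratchet block is $N^C$-regular with Poincaré constant at most $C\ell^2$. Moreover, $|s|\le CN\ell$ on $\mathcal G$, and
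$$
\pi(\mathcal H^c)\le Ce^{-cN^2},\qquad\pi(|\omega|<3/4)\le CR/\ell,\qquad\operatorname{Cov}_\pi(\chi_*s,\varsigma(\omega))\ge c\ell .
$$

**Lemma B.3.** The ratchet block has a corrector $G$ with
$$
\|G\|\le CN\ell,\qquad\|\mathcal L^*G+w\|\le C(\lambda^6+N^{-1/2}),\qquad\Big|\mathbb E_vG-\frac{3\lambda^5}{2\gamma^3}\chi_*s\Big|\le C .
$$

*Proof of Lemma A.2.* Apply Lemma B.1 with $\psi=\varsigma(\omega)$, $\tau=C\ell^2$ and $A=N^C$. By Lemmas B.2 and B.3,
$$
\mathbb E\psi(x_K)-\pi\psi\ge\eta\ell\big(c\lambda^5-C\lambda^6-CN^{-1/2}-N^C(\eta\ell)^{1/2}\big).
$$
Fix $\lambda$ so that $C\lambda\le c/2$. For large $N$ and $\eta\ell\le N^{-C}$, the right side is at least a constant times $\eta\ell$.

Couple $x_K$ optimally with $X\sim\pi$. The values $\psi(x_K)$ and $\psi(X)$ can differ only if $|\omega(X)|<3/4$ or $|x_K-X|\ge R/4\ge1$. Markov's inequality gives $c\eta\ell\le CR/\ell+2\,\mathrm{err}^2$. $\square$

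### B.2 Proof of Lemma A.1

For (a), apply (A.1) with $a_t=\nabla f(\widetilde X_t)-\nabla f(\widetilde X_{\underline t})$. Lemma A.5 gives $\|a_t\|_2\le A^C\eta(1+|z|)$, and Pinsker's inequality finishes the proof.

For the other parts, first consider the linear dynamics with potential $h|x|^2/2$. Its law at time $1$ is $\mathcal N(Ez,\Sigma_1)$, where $E$ is the flow matrix, $\Sigma=\operatorname{diag}(h^{-1}I,I)$ and $\Sigma_1=\Sigma-E\Sigma E^\top$. Uniformly in $h\le1$, we have $|E^{\pm1}|\le C$ and $\Sigma_1\succeq cI$. Hence $\Sigma_1\preceq(1-c/A)\Sigma$, which gives $\Sigma_1^{-1}\succeq\Sigma^{-1}+cA^{-2}I$.

The density of $\Pi$ at $z'$ is at least $\exp(-\frac12z'^\top\Sigma^{-1}z'-A|z'|-A^C)$. So $\mathcal N(Ez,\Sigma_1)$ has density at most $\exp(A^C(1+|z|^2))$ with respect to $\Pi$. Since $|\nabla\phi|\le A$, the Girsanov density of (1.1) relative to the linear dynamics on $[0,1]$ has second moment at most $e^{CA^2}$. By Cauchy–Schwarz, $|P_1\psi(z)|\le\exp(A^C(1+|z|^2))\|\psi\|$. Together with (B.1), this gives
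$$
\mathrm{TV}(P_t(z,\cdot),\Pi)\le\exp\big(A^C(1+|z|^2)-ct/\tau\big),\qquad t\ge0. \tag{B.2}
$$

For (b), we may assume $|z|\le e^A$. Lemma A.5 with $q=2A$ shows that $|Z_{t/2}|\le A^C$ with probability at least $1-e^{-2A}$. From such points, (B.2) bounds the distance after a further time $t/2$ by $e^{-2A}$.

For (c), note that $1\wedge e^{a-y}\le e^{1-y/a}$ when $a\ge1$. So (B.2) gives $\mathrm{TV}(P_t(0,\cdot),\Pi)\le e^{1-t/(A^C\tau)}$. Both laws have fourth moments at most $A^C$, so a maximal coupling gives $\mathcal W_2^2\le A^C\,\mathrm{TV}^{1/2}$. $\square$

### B.3 Proof of Lemma A.3

Define $a$ by $e^{a^2/2}=N^2T$, so that $4\log N\le a^2\le2N$. Fix a smooth even function $\vartheta$ with $\vartheta(y)=|y|$ for $|y|\ge1$. Set
$$
f(x)=U(x/N),\qquad U(y)=\tfrac12(y-a)^2+\tfrac12a^2-\vartheta(a(y-a)).
$$
Then $U$ is symmetric about $a$ and equals $y^2/2$ for $y\le a-1/a$. Also $|f''|\le Ca^2/N^2\le1$, and $f$ is $N^C$-regular.

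The difference $U-\frac12\operatorname{dist}(\cdot,[0,2a])^2$ has oscillation at most $a^2/2+C$. A log-concave law on $\mathbb R$ has Poincaré constant at most 12 times its variance [2]. By bounded perturbation, the Poincaré constant of $f$ is at most $CN^2a^2e^{a^2/2}\le N^CT$.

Until $X_t/N$ reaches $a-1/a$, the dynamics agrees with a centered Gaussian process for which $X_t/N$ and $V_t$ have variance at most $1$. For that process, reaching the level by time $T$ requires
$$
\int_0^T|V_t|\,\mathbb 1(X_t/N\ge a-2/a)\,dt\ge N/a .
$$
Splitting at $|V_t|=N$ shows that the integrand has mean at most $CNe^{-a^2/2}$. The hitting probability is therefore at most $Ca/N^2$.

By Lemma A.1(a), $x_K>Na$ with probability at most $1/8$. On the other hand, $\pi(x>N(a+1))\ge\frac12-Ce^{-(a-1)^2/2}\ge\frac14$. Hence $\mathrm{err}^2\ge N^2/8>1$. $\square$

### B.4 Proof of Lemma A.4

Put $r=e^{-\gamma\eta}$, $\alpha=(1-r)/\gamma$ and $\beta=(\eta-\alpha)/\gamma$. For $f=x^2/2$, one step multiplies the state by $E$ and adds Gaussian noise of covariance $S$, where
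$$
E=\begin{pmatrix}1-\beta&\alpha\\-\alpha&r\end{pmatrix},\qquad S=\begin{pmatrix}2\beta-\alpha^2&\alpha(1-r)\\\alpha(1-r)&1-r^2\end{pmatrix}.
$$
Direct multiplication gives $EE^\top+S=I+(\beta,\alpha)^\top(\beta,\alpha)$. Let $a_i=(E^\top)^i(1,0)^\top$. The variance $s_K=\sum_{i<K}a_i^\top Sa_i$ of $x_K$ is nondecreasing in $K$, and telescoping yields
$$
s_i\ge1+\beta^2-|a_i|^2,\qquad i\ge1.
$$

There is a constant $C_0$ such that $\eta\ge C_0$ and $K\ge1$ imply $s_K\ge S_{11}\ge2$. For $\eta_0\le\eta\le C_0$, we have $\beta\ge c\eta_0^2$ and $S\succeq c\eta_0^3I$. If moreover $K\ge K_0:=\eta_0^{-C}$ and $s_K\le2$, then some $1\le i<K$ has $|a_i|^2\le\beta^2/2$, so $s_K\ge1+\beta^2/2$. In all these cases $\mathrm{err}=\sqrt{s_K}-1\ge c\eta_0^4$.

In the remaining cases, $K\eta\le t_0:=C_0K_0$. Take $h=\gamma/(32t_0)$. For the potential $hx^2/2$,
$$
\widetilde X_t=\int_0^t\frac{1-e^{-\gamma(t-y)}}\gamma\big(\sqrt{2\gamma}\,dW_y-h\widetilde X_{\underline y}\,dy\big).
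$$
Thus $\varkappa=\max_{k\le K}\|x_k\|_2$ satisfies $\varkappa\le\frac14h^{-1/2}+\varkappa/32$. The target has standard deviation $h^{-1/2}\ge1$, so $\mathrm{err}\ge1/2$. $\square$

### B.5 Proof of Lemma A.5

We use the Lyapunov function of [28], normalized as
$$
\mathcal V=1+f(x)-\min f+\tfrac14(|\gamma x+v|^2+|v|^2).
$$
It satisfies $c(1+|z|^2)\le\mathcal V\le A^C(1+|z|^2)$ and $|\nabla\mathcal V|\le A^C\mathcal V^{1/2}$, and its gradient is $A^C$-Lipschitz. For some $a=A^{-C}$,
$$
\nabla\mathcal V\cdot(v,-\gamma v-\nabla f)=-\tfrac\gamma2(|v|^2+x\cdot\nabla f)\le-2a\mathcal V+A^C .
$$

Write $\mathcal V_k=\mathcal V(z_k)$. The increment $z_{k+1}-z_k$ equals $\eta(v_k,-\gamma v_k-\nabla f(x_k))$ plus three terms:

- a function of $z_k$ of norm at most $A^C\eta^2\mathcal V_k^{1/2}$;
- a conditionally centered subsampling error $\mathsf e_k$ with $|\mathsf e_k|\le A^C\eta\mathcal V_k^{1/2}$;
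- an independent centered Gaussian $\mathsf n_k$ of covariance at most $C\eta I$.

Therefore
$$
0\le\mathcal V_{k+1}\le(1-a\eta)\mathcal V_k+\nabla\mathcal V(z_k)\cdot(\mathsf e_k+\mathsf n_k)+A^C(\eta+|\mathsf n_k|^2).
$$
Let $y_k=\|\mathcal V_k\|_q$. The centered term has squared $L^q$ norm at most $A^C(q\eta y_k+\eta^2y_k^2)$. If $\mathbb E[Y'|Y]=0$, then $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$ [23, Proposition 2.1]. It follows that
$$
y_{k+1}\le(1-a\eta+A^Cq\eta^2)y_k+A^Cq^2\eta\le(1-a\eta/2)y_k+A^Cq^2\eta .
$$
This proves the bound at grid times, and solving (2.1) over one step extends it to all times. Exact gradients are the case $n=1$. Letting $\eta\to0$ and using Fatou's lemma gives the bound for (1.1). $\square$

### B.6 Proof of Lemma A.6

The idea is to spread the effect of changing $I_k$ over the preceding unit of time. Run the algorithm with $I_k=i$, and set $y_r=\nabla f_{i'}(\widetilde X_r)-\nabla f_i(\widetilde X_r)$. This path is locally Lipschitz, with $|\dot y_r|\le2M|\widetilde V_r|$. For $r\le k\eta$, Lemma A.5 gives $\|y_r\|_2+\|\dot y_r\|_2\le A^C$.

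Let $\varphi$ be an adapted path with absolutely continuous derivative, such that $\varphi=\dot\varphi=0$ at times $0$ and $t$. Then $\widetilde Z+(\varphi,\dot\varphi)$ ends at $\widetilde Z_t$. It solves the equation of the algorithm with $I_k=i'$ and an additional drift satisfying
$$
|a_s|\le|\ddot\varphi_s+\mathbb 1(s>k\eta)y_{k\eta}|+\gamma|\dot\varphi_s|+M|\varphi_{\underline s}| .
$$
By (A.1), applied conditionally on the earlier indices, it suffices to bound $\mathbb E\int_0^t|a_s|^2ds$. For $k=0$, the choice $\varphi=0$ gives $A^C\eta$.

For $k\ge1$, let $r_0=\max(0,k\eta-1)$ and $r_1=(k-1)\eta$. For $r\in[r_0,r_1]$, let $\kappa_r(s)$ be the $C^1$ function that vanishes for $s\le r$, is cubic on $[r,k\eta]$, and equals $-(t-s)^2/2$ on $[k\eta,t]$. Since $k\eta-r\ge\eta$, we have $|\ddot\kappa_r|\le C\eta/(k\eta-r)$ on $[r,k\eta]$, and $|\kappa_r|+|\dot\kappa_r|\le C\eta$ everywhere. Define
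$$
\varphi_s=\kappa_{r_0}(s)y_{r_0}+\int_{r_0}^{r_1}\kappa_r(s)\dot y_r\,dr .
$$
This path is adapted, because $\kappa_r(s)=0$ for $r\ge s$. It is supported on an interval of length at most $2$.

On $(k\eta,t]$ we have $\ddot\varphi=-y_{r_1}$, and $\|y_{k\eta}-y_{r_1}\|_2\le A^C\eta$. Minkowski's inequality now gives
$$
\Big(\mathbb E\int_0^t|a_s|^2ds\Big)^{1/2}\le A^C\eta\Big(1+(k\eta-r_0)^{-1/2}+\int_{r_0}^{r_1}\frac{dr}{\sqrt{k\eta-r}}\Big)\le\frac{A^C\eta}{\sqrt{1\wedge k\eta}}.\qquad\square
$$

## C Proof of technical lemmas in Appendix B

### C.1 Proof of Lemma B.1

Choose $T=J\eta$ of order $A^C\tau$, large enough for Lemma A.1(b) and for $\|P_T\psi-\pi\psi\|\le e^{-A}$. By hypothesis, $K\ge2J$. The drift of (1.1) is smooth with bounded derivatives, so $P_t\psi$ has bounded spatial derivatives on bounded time intervals. This justifies Itô's formula and the integrations by parts below.

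**Reduction to a stationary start.** Lemma A.1(a),(b) and $e^{-A}\le\delta$ give
$$
\mathrm{TV}(Q^J(z,\cdot),\Pi)\le A^C\delta(1+|z|).
$$
Let $\rho=\mathbb P(z_{K-J})$. Averaging this bound over $z_{K-2J}$ gives $\mathrm{TV}(\rho,\Pi)\le A^C\delta$. Using it again, with Cauchy–Schwarz and Lemma A.5,
$$
|\mathbb E\psi(x_K)-\Pi Q^J\psi|=\Big|\int(Q^J\psi-\pi\psi)\,d(\rho-\Pi)\Big|\le A^C\delta\int(1+|z|)\,d|\rho-\Pi|\le A^C\delta^{3/2}.
$$

**Expansion of the Girsanov density.** Let $Z$ be the stationary dynamics, and put
$$
a_t=\nabla f(X_t)-\nabla f(X_{\underline t}),\qquad Y=(2\gamma)^{-1/2}\int_0^Ta_t\cdot dW_t,\qquad\mathcal E=e^{Y-[Y]/2},
$$
where $[Y]$ is the quadratic variation. The drifts have linear growth, so Girsanov's theorem gives $\mathbb E\mathcal E=1$ and $\Pi Q^J\psi=\mathbb E[\psi(X_T)\mathcal E]$. The variable $\mathcal E-1-\log\mathcal E$ is nonnegative and has mean $\mathbb E[Y]/2$, where again $[Y]$ is the quadratic variation. Therefore
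$$
\mathbb E|\mathcal E-1-Y|\le\frac1{2\gamma}\int_0^T\mathbb E|a_t|^2dt\le A^C\delta^2 .
$$

Next, $a_t=\int_{\underline t}^t\nabla^2f(X_r)V_r\,dr$ differs from $(t-\underline t)\nabla^2f(X_t)V_t$ by at most $A^C\eta^{3/2}$ in $L^2$. This replacement changes $Y$ by at most $A^C\eta^{3/2}\sqrt T\le A^C\delta^{3/2}$ in $L^2$. Itô's formula gives
$$
\psi(X_T)=P_T\psi(Z_0)+\sqrt{2\gamma}\int_0^T\nabla_vP_{T-t}\psi(Z_t)\cdot dW_t.
$$
By the Itô isometry and Gaussian integration by parts in $v$,
$$
\Pi Q^J\psi-\pi\psi=\int_0^T(t-\underline t)\langle w,P_{T-t}\psi\rangle\,dt+O(A^C\delta^{3/2}).
$$
The function $t\mapsto\langle w,P_t\psi\rangle$ has derivative $\langle\mathcal L^*w,P_t\psi\rangle=O(A^C)$. So we may replace $t-\underline t$ by its mean $\eta/2$, at a cost of $A^C\eta^2T\le A^C\delta^2$.

**Use of the corrector.** With $r=\mathcal L^*G+w$,
$$
\int_0^T\langle w,P_t\psi\rangle\,dt=\langle G,\psi-P_T\psi\rangle+\int_0^T\langle r,P_t\psi\rangle\,dt .
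$$
The first term is within $e^{-A}\|G\|$ of $\operatorname{Cov}_\Pi(G,\psi)$.

For the second, note that $\mathbb E_vw=0$ and $\mathbb E_v\mathcal L^*G=(\nabla f-\nabla_x)\cdot\mathbb E_v[vG]=0$. The Gaussian Poincaré inequality in $v$ therefore gives $|\langle r,P_t\psi\rangle|\le\|r\|\,\|\nabla_vP_t\psi\|$. By the energy identity and (B.1),
$$
2\gamma\int_{t_0}^\infty\|\nabla_vP_t\psi\|^2dt=\|P_{t_0}\psi-\pi\psi\|^2\le Ce^{-ct_0/\tau}.
$$
Cauchy–Schwarz on successive intervals of length $\tau$ yields $\int_0^\infty\|\nabla_vP_t\psi\|\,dt\le C\sqrt\tau$. Collecting the terms proves the lemma. $\square$

### C.2 Proof of Lemma B.2

**Regularity.** Let $U=\frac12(|\xi|^2+\xi'^2)$ and $y=x/R$. Expanding the squares gives $U=|y|^2/(2\sigma^2)+U_1(y)$. In $U_1$, each factor $\zeta_i$ or $\omega$ is multiplied by its own cutoff. The derivatives of $\theta$ on $\mathcal G$ are those of $\arg\zeta_j$, and are bounded. Hence $U_1$ has bounded derivatives of every order. Those of order at most three are bounded by $N^{C'}$, with $C'$ independent of $C_1$. The same holds for $\chi_*$.

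In the variable $x$, on $\mathcal G$,
$$
|\nabla s|=1/|\zeta_j|=1+O(N^{-1/2}),\qquad|\nabla^2s|\le C/R. \tag{C.1}
$$
We fix $C_1\ge3$ so large that
$$
|\nabla^2U|+|\nabla\chi_*|+|\nabla^2\chi_*|\le N^{-3}\ \text{ everywhere},\qquad|\nabla U|\le N^{-3}\ \text{ on }\mathcal H. \tag{C.2}
$$
Then $|\nabla^2f|\le C(\lambda^2+N^{-3})\le1$, and $f$ is $N^C$-regular with $h=(R\sigma)^{-2}$.

**Poincaré constant.** The map $y\mapsto\sigma(\xi,\xi')$ is block triangular. Each diagonal block is the identity plus a $4N^{-2}$-Lipschitz map. So the map is a diffeomorphism with Jacobian determinant in $[c,C]$.

Since $|p|\le2$, the law of $(\xi,\xi')$ under $\pi$ has density in $[c,C]$ with respect to the standard Gaussian. Its Poincaré constant is therefore at most $C$. Also $\pi(\mathcal H^c)\le Ce^{-cN^2}$, because the dimension is at most $2N+1$.

Since $F$ is 2-Lipschitz, the differentials satisfy
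$$
(1-4N^{-2})|d\zeta_i|\le\sigma|d\xi_i|+2|d\zeta_{i-1}|,\qquad|d\omega|\le C(\sigma|d\xi'|+|d\xi|+|d\zeta_j|).
$$
Iterating gives $|d\zeta_i|\le C\sigma2^i|d\xi|$. As $\sigma2^j\ge1$, the map $(\xi,\xi')\mapsto x$ is $C\ell$-Lipschitz. Hence $\pi$ has Poincaré constant at most $C\ell^2$.

**Distribution of $s$.** On $\mathcal G$, we have $|\operatorname{Arg}(\zeta_i/\zeta_{i-1}^2)|\le C\sigma|\xi_i|$, which gives $|s|\le CN\ell$.

Let $\xi$ be standard Gaussian, and consider the chain $\hat\zeta_i=\hat\zeta_{i-1}^2/|\hat\zeta_{i-1}|+\sigma\xi_i$ with $\hat\zeta_0=1$. Put $\alpha_i=\operatorname{Arg}(\hat\zeta_i/\hat\zeta_{i-1}^2)$ and $\hat\theta=\sum_i2^{j-i}\alpha_i$. Then $\hat\theta=\theta$ on $\mathcal G$, and complex conjugation shows that $\hat\theta$ has a symmetric law.

By rotation invariance of the noise, $\alpha_1$ is independent of $(\alpha_i)_{i\ge2}$ given $|\hat\zeta_1|$. Its conditional density is proportional to $\exp(|\hat\zeta_1|\cos\alpha/\sigma^2)$, and is at most $C/\sigma$ when $|\hat\zeta_1|\le2$. Thus the event $\mathcal G\cap\{|s|\le t\}$ has probability at most $Ct/\ell$, both under the Gaussian and under $\pi$. With the symmetry, this gives
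$$
\pi(\mathcal H\cap\{s\ge c\ell\})\ge c,\qquad\pi(\mathcal H\cap\{s\le-c\ell\})\ge c.
$$
Let $S=\chi_*s$, and let $S'$ be an independent copy. Then
$$
\operatorname{Cov}_\pi(S,\operatorname{sign}S)=\tfrac12\mathbb E[(S-S')(\operatorname{sign}S-\operatorname{sign}S')]\ge c\ell,
$$
because the integrand is nonnegative.

On $\mathcal H\cap\{|s|\ge R\}$ we have $|\omega-\operatorname{sign}S|\le1/N$, so $|\omega|\ge3/4$ and $\varsigma(\omega)=\operatorname{sign}S$. The complement has probability at most $CR/\ell$, which proves the bound on $\pi(|\omega|<3/4)$. Replacing $\operatorname{sign}S$ by $\varsigma(\omega)$ changes the covariance by at most $CN\ell\cdot R/\ell\le C\ell/N$. $\square$

### C.3 Proof of Lemma B.3

**The one-dimensional problem.** Let $H_i(\nu)$ be the monic Hermite polynomials for $\mathcal N(0,1)$. Define
$$
\mathcal L_1^*=-\nu\partial_s+p'\partial_\nu+\gamma(\partial_\nu^2-\nu\partial_\nu),\qquad\mathcal Dg=g'-p'g.
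$$
The identities $\nu H_i=H_{i+1}+iH_{i-1}$ and $H_i'=iH_{i-1}$ give
$$
\mathcal L_1^*(gH_i)=-g'H_{i+1}-i(\mathcal Dg)H_{i-1}-\gamma i\,gH_i .
$$
Set $\bar G=G_0+\sum_{i=2}^5G_iH_i$, where
$$
G_2=\frac{p''}{2\gamma}+\frac{\mathcal Dp'''}{4\gamma^3},\qquad G_4=\frac{p''''}{24\gamma^3},\qquad G_3=-\frac{G_2'+4\mathcal DG_4}{3\gamma},
$$
$$
G_5=-\frac{G_4'}{5\gamma},\qquad G_0(s)=-2\int_0^s\mathcal DG_2 .
$$
In $\mathcal L_1^*\bar G+p''H_2$, the coefficients of $H_0,H_1,H_3,H_5$ vanish by construction. Those of $H_2,H_4,H_6$ are respectively
$$
p''-2\gamma G_2-3\mathcal DG_3,\qquad-G_3'-4\gamma G_4-5\mathcal DG_5,\qquad-G_5' .
$$
For $i\ge2$, each $G_i$ is a trigonometric polynomial in $\lambda s$, so every application of $\partial_s$ or $\mathcal D$ contributes a factor $\lambda$. Moreover $G_3=-p'''/(6\gamma^2)+O(\lambda^5)$ and $G_5=O(\lambda^5)$. Substituting shows that all three coefficients are $O(\lambda^6)$.

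The function $G_0$ is a linear function plus a periodic function bounded by $C$. Write $\overline{\,\cdot\,}$ for the average over a period. Since $\overline{p'p''}=\overline{p'p''''}=0$, integration by parts shows that its slope is
$$
2\,\overline{p'G_2}=-\frac{\overline{(p')^2p'''}}{2\gamma^3}=\frac{\overline{p'(p'')^2}}{\gamma^3}=\frac{3\lambda^5}{2\gamma^3}.
$$
The last equality holds because $(\cos t+2\cos2t)(\sin t+4\sin2t)^2$ has average $2-\frac12$. This nonzero slope is the drift described in Section 2.2.

**Transfer to the valley.** On $\mathcal G$, let $e=\nabla s/|\nabla s|$ and $\nu=e\cdot v$. Define $G=\chi_*\bar G(s,\nu)$.

For fixed $x$, the variable $\nu$ is standard Gaussian, and $\bar G$ has no $H_1$ term. Hence $\mathbb E_v[vG]=0$ and $\mathbb E_vG=\chi_*G_0(s)$. So $G$ is a corrector, and the first and third claims follow.

On $\mathcal H$ we have $\chi_*=1$ and $f=U+p(s)$. Therefore
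$$
\mathcal L^*G=-|\nabla s|\,\nu\,\partial_s\bar G+\big(|\nabla s|\,p'+e\cdot\nabla U-v^\top(\nabla e)v\big)\partial_\nu\bar G+\gamma(\partial_\nu^2-\nu\partial_\nu)\bar G,
$$
$$
w=|\nabla s|^2p''H_2(\nu)+v^\top(\nabla^2U+p'\nabla^2s)v-\operatorname{tr}(\nabla^2U+p'\nabla^2s).
$$
The derivatives $\partial_s\bar G$ and $\partial_\nu\bar G$ are bounded by $C(1+|\nu|^5)$, and $|\nabla e|\le C/R$. By (C.1), (C.2) and $d\le2N+1$, it follows that on $\mathcal H$,
$$
|\mathcal L^*G+w|\le C\big(\lambda^6+N^{-1/2}+N^{-3}|v|^2\big)(1+\nu^6).
$$
The right side has $L^2(\Pi)$ norm at most $C(\lambda^6+N^{-1/2})$.

Outside $\mathcal H$, we use the crude bound $|\mathcal L^*G+w|\le N^C2^N(1+|v|)^7$. Since $\pi(\mathcal H^c)\le Ce^{-cN^2}$, this region contributes at most $N^{-1/2}$ to the norm. This proves the second claim. $\square$
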